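# A Global Optimization Method and Oracle Lower Bounds for Convex Programs with Several Convex–Concave Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex programs with $k$ additional constraints that are concave in a common variable $t\in\mathbb R^m$ and convex in the other variables. The functions are bounded and Lipschitz, they are given by a first-order oracle, and an error $\epsilon$ is allowed in both the objective and the constraints. Let $\alpha(m,k)$ be the exponent of $1/\epsilon$ in the worst-case number of oracle calls, the number of convex variables being fixed but arbitrary. We prove that $\alpha(m,k)-m/2$ lies between $\min\{k-1,m\}/300$ and $\min\{k-1,m\}/2$. Thus the exponent equals $m/2$ for one constraint and is strictly larger for two. We also prove that $\alpha(m,k)<m$ for every $k$, and that $\alpha(m,k)\to m$ at a polynomial rate as $k\to\infty$. The main algorithm combines solutions of convex subproblems by a fixed point argument. The lower bounds come from self-similar configurations and already hold for bilinear constraints.

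**Mathematics subject classification:** 90C26, 90C60

**Key words:** Convex–concave constraint, Saddle function, Oracle complexity, Simplicial method, Bilevel programming

## 1. Introduction

Convex–concave programming deals with problems whose nonconvexity comes from a small group of variables that enter the constraints concavely. Let $T=[0,1]^m$, let $X$ be the closed unit ball of $\mathbb R^n$, and let $S\subset T\times X$ be a known compact convex set. The problem is

$$f^*:=\min\{f(t,x):\ (t,x)\in S,\ g_i(t,x)\le 0,\ i=1,\dots,k\},\tag{CC}$$

where $f$ is convex and each $g_i$ is concave in $t$ and convex in $x$. We assume throughout that (CC) is feasible and that, after scaling, $f$ and the $g_i$ are 1-Lipschitz on $T\times X$ with values in $[-1,1]$. No smoothness is assumed.

An *oracle call* at a point of $T\times X$ returns the values of these functions and a subgradient of $f$. For each $g_i$ it also returns a subgradient in $x$ and a supergradient in $t$. All these vectors have norm at most 1. An *$\epsilon$-solution* is a point of $S$ at which $f\le f^*+\epsilon$ and $g_i\le\epsilon$ for all $i$.

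Branch-and-bound methods that subdivide only the $t$-space were developed by Muu and Oettli [9], Muu [8], and Horst, Muu and Nast [6]. Muu and Quy [10] applied this approach to convex quadratic bilevel programs with few leader variables. These works establish convergence but leave open how much work is needed. Exact solution is hard even for $m=1$, since bilevel linear programming with one leader variable is NP-hard [14].

A grid in $T$ gives an $\epsilon$-solution from $O(\epsilon^{-m})$ convex programs, and we know of no better published bound for the general problem (CC). The exponent $m/2$ is known under more special structure. Vavasis [15] obtained it for quadratic programs with $m$ negative eigenvalues. It also arises for any fixed number of constraints of the form "convex function plus concave function of $t$", because each concave term can be approximated by $O(\epsilon^{-m/2})$ tangent planes [3].

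In this paper we show that neither $m/2$ nor $m$ is the right exponent once $k\ge2$. Let $N_{m,k,n}(\epsilon)$ be the least number of oracle calls with which a deterministic method always finds an $\epsilon$-solution, and put

$$\alpha(m,k):=\sup_n\ \limsup_{\epsilon\to0}\frac{\log N_{m,k,n}(\epsilon)}{\log(1/\epsilon)}.$$

**MAIN THEOREM.** *There is an absolute constant $C$ such that, under the assumptions above, for all $m,k\ge1$,*

$$\frac{\min\{k-1,m\}}{300}\ \le\ \alpha(m,k)-\frac m2\ \le\ \frac{\min\{k-1,m\}}{2},\tag{1.1}$$

$$\frac{m}{2m+k+1}\ \le\ m-\alpha(m,k)\ \le\ Cm\Big(\frac mk\Big)^{1/3}\log\Big(2+\frac km\Big).\tag{1.2}$$

Section 2 gives an exact min–max formulation of (CC) in terms of convex programs. Section 3 proves the upper bounds on $\alpha$. Section 4 proves the lower bounds, which also hold for randomized methods.

The lifting in Section 2 is Rockafellar's partial conjugation [13], and the aggregation of constraints comes from surrogate duality [4]. For $k=1$ our method amounts to this lifting followed by a grid as in [15]. For $k\ge2$ a further idea is needed (Remark 3.1). The configurations in Section 4 were suggested by the vertical curves of dimension greater than two that Antonelli and Young [2] constructed in the Heisenberg group. No result of [2] is used in the proofs.

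Norms are Euclidean and $0<\epsilon\le1/2$. Unless stated otherwise, constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $m$ and $k$.

## 2. Equivalence Formulation

We attach to a point of $S$ affine majorants of the functions $g_i(\cdot,x)$. Let $D$ denote a $k\times m$ matrix with rows $d_i^T$, and let $c\in\mathbb R^k$. Define $Z$ as the set of all $z=(t,x,D,c)$ such that $(t,x)\in S$ and, for every $i$,

$$\|d_i\|\le1,\qquad |c_i|\le1+\sqrt m,\qquad g_i(\tau,x)\le c_i+d_i^T\tau\quad\forall\tau\in T.$$

The set $Z$ is compact. It is convex because each $g_i$ is convex in $x$. We write

$$f(z):=f(t,x),\qquad G(z):=c+Dt.$$

Then $g_i(t,x)\le G_i(z)$ on $Z$.

Given $(t,x)\in S$ and $\tau\in T$, one oracle call at $(\tau,x)$ produces a point of $Z$: take the supergradients as the $d_i$ and set $c_i=g_i(\tau,x)-d_i^T\tau$. We call this point the *lift of $(t,x)$ at $\tau$*.

Fix an optimal solution $(t^*,x^*)$ of (CC), and let $z^*=(t^*,x^*,D_*,c^*)$ be its lift at $t^*$. Then $G(z^*)\le0$.

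Let $\Delta:=\{\lambda\in\mathbb R^k_+:\sum_i\lambda_i=1\}$ and $Y:=[-1,2]^m$. For $\xi=(y,\lambda)\in Y\times\Delta$ define

$$\Lambda_z(\tau,\xi):=\lambda^T(c+D\tau)+(y-\tau)^T(\tau-t),\qquad \Phi_\xi(z):=\max_{\tau\in T}\Lambda_z(\tau,\xi).$$

By the Cauchy–Schwarz inequality,

$$\|y+D^T\lambda\|\le\sqrt{k+1}\,\|(y,\lambda)\|\qquad\forall (y,\lambda)\in\mathbb R^m\times\mathbb R^k.\tag{2.1}$$

**LEMMA 2.1.** *(i) The function $\Phi_\xi$ is convex on $Z$, and*

$$\lambda^TG(z)\le\Phi_\xi(z)\le\lambda^TG(z)+\tfrac14\|y+D^T\lambda-t\|^2.\tag{2.2}$$

*(ii) For fixed $z\in Z$ and $\xi_0$, the function $\Lambda_z(\tau,\xi)-\frac{k+1}4\|\xi-\xi_0\|^2$ is concave in $(\tau,\xi)$.*

*Proof.* (i) The function $\Lambda_z(\tau,\xi)$ is affine in $z$, so $\Phi_\xi$ is convex. Moreover,

$$\Lambda_z(\tau,\xi)=\lambda^TG(z)+(y+D^T\lambda-t)^T(\tau-t)-\|\tau-t\|^2.$$

Taking $\tau=t$ gives the first inequality. Maximizing over $\tau\in\mathbb R^m$ gives the second.

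(ii) The homogeneous quadratic part is

$$(y+D^T\lambda)^T\tau-\|\tau\|^2-\tfrac{k+1}4\|\xi\|^2\ \le\ \tfrac14\|y+D^T\lambda\|^2-\tfrac{k+1}4\|\xi\|^2,$$

which is nonpositive by (2.1). □

Consider the convex program

$$V(\xi):=\min\{f(z):z\in Z,\ \Phi_\xi(z)\le0\},$$

with value $+\infty$ if it is infeasible. A single value $V(\xi)$ need not bound $f^*$ from either side. The whole family, however, determines $f^*$.

**LEMMA 2.2.** *We have*

$$f^*=\min_{y(\cdot)}\ \sup_{\lambda\in\Delta}V(y(\lambda),\lambda),$$

*where $y(\cdot)$ ranges over the continuous maps from $\Delta$ to $Y$. The minimum is attained by the affine map*

$$y^*(\lambda):=t^*-D_*^T\lambda.\tag{2.3}$$

*Proof.* By (2.2), $\Phi_{(y^*(\lambda),\lambda)}(z^*)\le0$. Hence $V(y^*(\lambda),\lambda)\le f^*$ for all $\lambda$.

Conversely, suppose the supremum has a finite value $v$ for some continuous $y(\cdot)$. Associate with $(z,\lambda)\in Z\times\Delta$ the set

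$$\{z'\in Z:\ f(z')\le v,\ \Phi_{(y(\lambda),\lambda)}(z')\le0\}\ \times\ \operatorname*{argmax}_{\mu\in\Delta}\mu^TG(z).$$

This correspondence has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $(z,\lambda)$. There $f(z)\le v$, and (2.2) gives $\max_iG_i(z)=\lambda^TG(z)\le0$. Thus $f^*\le v$. □

*The bilevel case.* The follower in [10] solves

$$\min_x\{\tfrac12x^TQx+x^T(Pt+q):\ At+Bx+b\le0\}.$$

Let $Q$ be symmetric positive semidefinite. Then $x$ is optimal if and only if some $u\ge0$ satisfies the linear conditions $At+Bx+b\le0$ and $Qx+Pt+q+B^Tu=0$ together with

$$x^TQx+x^T(Pt+q)-u^T(At+b)\le0.$$

The left side is the duality gap. It is convex in $(x,u)$ and affine in $t$.

Suppose the leader's objective is convex quadratic and a bound on some optimal $(t,x,u)$ is known. After scaling, the bilevel problem is then an instance of (CC) with $k=1$. Each bilinear constraint of the leader, such as a revenue requirement, raises $k$ by one. In an $\epsilon$-solution the follower's response is optimal only up to a multiple of $\epsilon$. This is weaker than the exact response required in [10].

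## 3. Solution Method

The optimal map (2.3) is unknown. We therefore solve a convex program at every vertex of a triangulation of $Y\times\Delta$, which has dimension $m+k-1$. Since the error in (2.2) is quadratic, a mesh of order $\sqrt\epsilon$ suffices.

### 3.1. THE SUBPROBLEMS

We use the center of gravity method in the following standard form (cf. [11, 12]).

**LEMMA 3.1.** *Let $K\subset\mathbb R^d$ be compact and convex, and let $\delta>0$. Suppose that each query $p_j\in K$ is answered by a vector $\zeta_j$ with $\|\zeta_j\|\le W$. Then $O(d\log(2+W\operatorname{diam}K/\delta))$ queries suffice to ensure that*

$$\min_j\zeta_j^T(p_j-p)\le\delta\qquad\forall p\in K.$$

*Proof.* Measure volume in the affine hull of $K$. Put

$$K_j:=\{p\in K:\ \zeta_i^T(p_i-p)>0\ \ \forall i\le j\}.$$

Stop if $K_j$ is empty, and otherwise query its centroid. Each step multiplies the volume by at most $1-1/e$ [5]. Choose the largest $\theta\le1/2$ with $\theta W\operatorname{diam}K\le\delta$. After the stated number of steps, $\operatorname{vol}K_j<\theta^d\operatorname{vol}K$.

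For any $p\in K$, the set $p+\theta(K-p)$ then contains a point $p'\notin K_j$. Some $i$ satisfies $\zeta_i^T(p_i-p')\le0$, and hence $\zeta_i^T(p_i-p)\le\delta$. □

Set

$$\delta:=\epsilon/4,\qquad h:=\sqrt{\delta/(k+1)},\qquad U(\xi_0):=\{\xi\in Y\times\Delta:\|\xi-\xi_0\|\le h\}.$$

The subproblem at $\xi_0\in Y\times\Delta$ is the convex program

$$\min\{f(z):\ z\in Z,\ \Phi_\xi(z)\le\delta\ \ \forall\xi\in U(\xi_0)\}.\tag{$P(\xi_0)$}$$

**LEMMA 3.2.** *With $O(n\log^2(1/\epsilon))$ oracle calls one can either establish that $(P(\xi_0))$ is infeasible, or find $z\in Z$ such that*

*(a) $\Phi_\xi(z)\le4\delta$ for all $\xi\in U(\xi_0)$;*

*(b) $f(z)\le f(z^\circ)+\delta$ for every feasible point $z^\circ$ of $(P(\xi_0))$.*

*Proof.* First fix $(\tau,\xi)\in T\times U(\xi_0)$, with $\xi=(y,\lambda)$, and consider the convex function

$$\gamma(t,x):=\sum_i\lambda_ig_i(\tau,x)+(y-\tau)^T(\tau-t).$$

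Every feasible $z^\circ$ satisfies $\gamma(t^\circ,x^\circ)\le\Lambda_{z^\circ}(\tau,\xi)\le\delta$.

Apply Lemma 3.1 on $S$. Answer with a subgradient of $\gamma$ at points where $\gamma>2\delta$, and with a subgradient of $f$ elsewhere. Take an index $j$ supplied by the lemma for $p=(t^\circ,x^\circ)$. If $\zeta_j$ were a subgradient of $\gamma$, we would have $\gamma(p_j)\le\gamma(p)+\delta\le2\delta$, a contradiction. So $\gamma(p_j)\le2\delta$ and $f(p_j)\le f(z^\circ)+\delta$.

If no queried point has $\gamma\le2\delta$, then $(P(\xi_0))$ is infeasible and we stop. Otherwise, among the queried points with $\gamma\le2\delta$, take one with the least $f$ and lift it at $\tau$. This uses $O(n\log(1/\epsilon))$ calls and yields $z\in Z$ satisfying (b) and $\Lambda_z(\tau,\xi)\le2\delta$.

Now let $\tilde\Lambda_z$ be the concave function of Lemma 2.1(ii), and apply Lemma 3.1 on $T\times U(\xi_0)$. At the query $p_j$, compute $z_j$ as above and answer $-\nabla\tilde\Lambda_{z_j}(p_j)$. This vector has norm $O(1)$. After $O(\log(1/\epsilon))$ queries, concavity gives

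$$\min_j\tilde\Lambda_{z_j}(p)\le3\delta\qquad\forall p\in T\times U(\xi_0).$$

The function $\tilde\Lambda_z(p)$ is affine in $z$ and concave in $p$. By the minimax theorem, some convex combination $z$ of the $z_j$ satisfies $\tilde\Lambda_z\le3\delta$ on $T\times U(\xi_0)$. Finding it requires no oracle calls. Since $\Lambda_z-\tilde\Lambda_z\le\delta/4$ on this set, (a) holds. Property (b) is preserved by convex combinations. □

### 3.2. COMBINING NEIGHBORING SOLUTIONS

**ALGORITHM**

*Start.* Triangulate $Y\times\Delta$ into $O(h^{-(m+k-1)})$ simplices of diameter at most $h$.

*Step 1.* Apply Lemma 3.2 at every vertex $\xi$. Denote the point returned, if there is one, by $z_\xi$.

*Step 2.* For every simplex all of whose vertices returned a point, solve

$$\min\Big\{\sum_\xi\theta_\xi f(z_\xi):\ \theta\ge0,\ \sum_\xi\theta_\xi=1,\ G_i\Big(\sum_\xi\theta_\xi z_\xi\Big)\le\epsilon,\ i=1,\dots,k\Big\},\tag{3.1}$$

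where the sums run over its vertices.

*Step 3.* Take the best solution of the problems (3.1) and return the $(t,x)$-part of $\sum_\xi\theta_\xi z_\xi$.

Each problem (3.1) is explicit, with $m+k$ variables and $k$ quadratic constraints. Its dimensions do not depend on $n$ or $\epsilon$.

**THEOREM 3.1.** *The algorithm returns an $\epsilon$-solution of (CC). It treats $O(\epsilon^{-(m+k-1)/2})$ convex subproblems and problems (3.1), and it makes*

$$O\big(n\,\epsilon^{-(m+k-1)/2}\log^2(1/\epsilon)\big)$$

*oracle calls.*

*Proof.* Put $\xi^*(\lambda):=(y^*(\lambda),\lambda)$, with $y^*$ as in (2.3). Let $\xi_0$ be a vertex of a simplex containing some point $\xi^*(\lambda_0)$. Every $\xi=(y,\lambda)\in U(\xi_0)$ lies within $2h$ of $\xi^*(\lambda_0)$. By (2.1),

$$\|y+D_*^T\lambda-t^*\|=\|y-y^*(\lambda_0)+D_*^T(\lambda-\lambda_0)\|\le2h\sqrt{k+1}.$$

Thus (2.2) gives $\Phi_\xi(z^*)\le(k+1)h^2=\delta$. So $z^*$ is feasible for $(P(\xi_0))$, and Step 1 returns a point with $f(z_{\xi_0})\le f^*+\delta$.

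For $\lambda\in\Delta$, let $\theta_\xi(\lambda)$ be the barycentric coordinates of $\xi^*(\lambda)$ in the triangulation. By the preceding paragraph, the map

$$z(\lambda):=\sum_\xi\theta_\xi(\lambda)z_\xi$$

is well defined and continuous. If $\theta_\xi(\lambda)>0$, then $\xi^*(\lambda)\in U(\xi)$. Lemmas 2.1(i) and 3.2(a) therefore give

$$\lambda^TG(z(\lambda))\le\Phi_{\xi^*(\lambda)}(z(\lambda))\le4\delta=\epsilon\qquad\forall\lambda\in\Delta.$$

By Brouwer's theorem, the map sending $\lambda$ to the projection of $\lambda+G(z(\lambda))$ onto $\Delta$ has a fixed point $\bar\lambda$. This point maximizes $\mu^TG(z(\bar\lambda))$ over $\mu\in\Delta$. Hence

$$\max_iG_i(z(\bar\lambda))=\bar\lambda^TG(z(\bar\lambda))\le\epsilon.$$

One of the problems (3.1) consequently has value at most $f^*+\delta$. The combination chosen in Step 3 lies in $Z$, so its $(t,x)$-part belongs to $S$ and satisfies $g_i\le G_i\le\epsilon$. By convexity it also satisfies $f\le f^*+\delta$. The counts follow from Lemma 3.2. □

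**REMARK 3.1.** For $k=2$ and $m\ge2$, this bound cannot be reached by covering the feasible set with convex sets of $\epsilon$-feasible points. Take $x=(d,c)$ and the constraints $\pm(c+d^Tt)\le0$. Two points of such a convex set satisfy $|(d-d')^T(t-t')|\le8\epsilon$, as one sees by evaluating the constraints at their midpoint.

The nondegenerate form $d^Tt$ is thus bounded by $8\epsilon$ on the difference body of the projection of the set to the $(t,d)$-space. Every centered ellipsoid with this property has volume $O(\epsilon^m)$. By John's theorem, so does the projection. Any cover therefore needs $\Omega(\epsilon^{-m})$ sets.

### 3.3. MANY CONSTRAINTS

For $k>m$, Theorem 3.1 does not improve on a grid in $T$. We now show that a grid can be improved upon for every $k$. The idea is to compare points that have nearly equal multipliers.

**THEOREM 3.2.** *An $\epsilon$-solution of (CC) can be found with*

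$$O\big(n\,\epsilon^{-m+m/(2m+k+1)}\log^2(1/\epsilon)\big)$$

*oracle calls.*

*Proof.* In this proof $\delta:=\epsilon/3$, which we may assume to be small. For a level $v$ we describe a search for a point of $S$ with $f\le v+2\delta$ and all $g_i\le2\delta$. The search will succeed whenever $v\ge f^*$. Bisection of $[-1,1]$ down to length $\delta$ then gives an $\epsilon$-solution after $O(\log(1/\epsilon))$ searches.

*Testing a point.* For $\tau\in T$, apply Lemma 3.1 on $S$ to subgradients of the convex function

$$F(t,x):=\max\{f(t,x)-v,\ g_1(\tau,x),\dots,g_k(\tau,x)\}+\|t-\tau\|.$$

This takes $O(n\log(1/\epsilon))$ calls. If a queried point has $F\le2\delta$, the search has succeeded, because the $g_i$ are 1-Lipschitz.

Otherwise replace $f$ and the $g_i(\tau,\cdot)$ by the maxima of their known affine minorants. By Lemma 3.1, the resulting minorant of $F$ exceeds $\delta$ on $S$. Applying the minimax theorem to it, we obtain a vector $a$ with $\|a\|\le1$ and weights $\lambda_0,\dots,\lambda_k\ge0$ of sum 1 such that

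$$\lambda_0(f(t,x)-v)+\sum_{i\ge1}\lambda_ig_i(\tau,x)+a^T(\tau-t)>\delta\qquad\forall(t,x)\in S.$$

Write $\lambda=(\lambda_1,\dots,\lambda_k)$ and $\pi(\tau):=a+D_*^T\lambda$. The pair $(a,\lambda)$ is known, while $\pi(\tau)$ is used only in the analysis.

Suppose $v\ge f^*$. Substituting $(t^*,x^*)$ and using concavity in $t$ shows that every unsuccessful test satisfies

$$\pi(\tau)^T(\tau-t^*)>\delta.\tag{3.2}$$

Since $\|\pi(\tau)\|\le2$, a test within distance $\delta/2$ of $t^*$ must succeed.

*The search.* Put

$$\eta:=\delta^{1/(2m+k+1)},\qquad \rho:=\frac{\delta}{4\eta\sqrt{m(k+1)}}.$$

For small $\delta$ we have $\delta\le\rho\le1$. First test a $\rho$-net of $T$ with $O(\rho^{-m})$ points, which we call *coarse*. Suppose that all these tests fail.

Partition $[-1,1]^{m+k}$ into $O(\eta^{-m-k})$ sets of diameter at most $\eta$, which we call *colors*. Give each coarse point the color containing its pair $(a,\lambda)$. Next take a cubic grid in $T$ that is a $\delta/2$-net and has spacing of order $\delta$. Assign to each grid point a coarse point within distance $\rho$, and give it the color of that coarse point.

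Call a grid point $\sigma$ *extreme* if there is a signed coordinate vector $e$ such that no grid point $\sigma+se$ with $s\ge6\sqrt m\rho$ has the color of $\sigma$. Test all extreme points.

On a given grid line, the points of one color that are extreme for a given direction along the line lie in an interval of length $6\sqrt m\rho$. The total number of tests is therefore

$$O\big(\rho^{-m}+\delta^{-(m-1)}\eta^{-m-k}\rho/\delta\big)=O\big((\eta/\delta)^m\big).$$

This gives the stated number of calls.

*Correctness.* Let $v\ge f^*$, and let $\sigma$ be a grid point within $\delta/2$ of $t^*$. It suffices to show that $\sigma$ is extreme.

Its coarse point $\tau_0$ lies within $2\rho$ of $t^*$. By (3.2), the vector $\pi_0:=\pi(\tau_0)$ has norm greater than $\delta/(2\rho)$. By (2.1), every coarse point $\tau$ of the same color satisfies

$$\|\pi(\tau)-\pi_0\|\le\sqrt{k+1}\,\eta\le\frac{\|\pi_0\|}{2\sqrt m}.$$

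Choose a signed coordinate vector $e$ with $\pi_0^Te\le-\|\pi_0\|/\sqrt m$. Suppose a grid point $\sigma+se$ with $s\ge0$ has the color of $\sigma$. Its coarse point $\tau$ satisfies $\|\tau-t^*-se\|\le2\rho$, so

$$0<\pi(\tau)^T(\tau-t^*)\le\|\pi_0\|\Big(2\rho-\frac s{\sqrt m}+\frac{s+2\rho}{2\sqrt m}\Big)\le\|\pi_0\|\Big(3\rho-\frac s{2\sqrt m}\Big).$$

Thus $s<6\sqrt m\rho$, and $\sigma$ is extreme. □

## 4. Lower Bounds and Examples

The hard instances are built from sequences of points in which a hyperplane through each point separates its predecessors from its successors. For $p=(w,s,a)$ and $p'=(w',s',a')$ in $\mathbb R^\nu\times\mathbb R^\nu\times\mathbb R$, put

$$M(p,p'):=a'-a-s^T(w'-w).$$

This is the height of $(w',a')$ above the hyperplane through $(w,a)$ with slope $s$.

We call $\beta>0$ *admissible in dimension $\nu$* if there is a constant $C_0$ such that, for every $N$, some points $p_1,\dots,p_N$ of norm at most $C_0$ satisfy

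$$\operatorname{sign}(j-i)\,M(p_i,p_j)\ge N^{-\beta}/C_0\qquad(i\ne j).\tag{4.1}$$

The choice $w_j=s_j=0$, $a_j=j/N$ shows that $\beta=1$ is admissible in every dimension $\nu\ge0$.

**LEMMA 4.1.** *Let $\beta_r$ be admissible in dimension $\nu_r$ for $r=1,\dots,m$. Suppose that $\sum_r\nu_r\le k-1$ and $n\ge k(m+1)$. Then any method that finds an $\epsilon$-solution of (CC) with probability at least $1/2$ needs*

$$\Omega\big(\epsilon^{-\sum_r1/(1+\beta_r)}\big)$$

*oracle calls in the worst case as $\epsilon\to0$. The implied constant may depend on the constants in (4.1). The bound holds even if the $g_i$ are fixed, known, and affine in each of $t$ and $x$.*

*Proof.* Let $\eta>0$ be small and put $N_r:=\lfloor\eta^{-1/(1+\beta_r)}\rfloor$. For each $r$ choose points $p^r_j=(w^r_j,s^r_j,a^r_j)$, $j=1,\dots,N_r$, satisfying (4.1) with a common constant $C_0$.

Divide the $r$th side of $T$ into $N_r$ equal intervals. This partitions $T$ into $N:=\prod_rN_r$ boxes $T_J$, indexed by $J=(j_1,\dots,j_m)$. Let $t_J$ be the center of $T_J$.

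Since $\sum_r\nu_r\le k-1$, there is an injective affine map $E$ from $\prod_r\mathbb R^{\nu_r}$ into the hyperplane $\sum_i\lambda_i=1$ that sends $\{w:\|w^r\|\le C_0\ \forall r\}$ into $\Delta$. Fix such a map, independently of $\eta$. For $\tau\in T_I$, with $I=(i_1,\dots,i_m)$, define

$$a(\tau):=(a^1_{i_1},\dots,a^m_{i_m}),\qquad\lambda(\tau):=E(w^1_{i_1},\dots,w^m_{i_m}).$$

Every affine function of $w$ is a linear function of $E(w)$. Hence there are $k\times m$ matrices $D_J$, bounded independently of $\eta$ and $J$, such that

$$\big(D_J^TE(w)\big)_r=-a^r_{j_r}-(s^r_{j_r})^T(w^r-w^r_{j_r}).$$

For $\tau\in T_I$ it follows that

$$\big(a(\tau)+D_J^T\lambda(\tau)\big)^T(\tau-t_J)=\sum_rM(p^r_{j_r},p^r_{i_r})\,(\tau-t_J)_r.$$

A term with $i_r=j_r$ vanishes. By (4.1), every other term is at least $N_r^{-\beta_r}/(2C_0N_r)\ge\omega$, where $\omega:=\eta/(2C_0)$. Therefore

$$\big(a(\tau)+D_J^T\lambda(\tau)\big)^T(\tau-t_J)\ge\omega\qquad\forall\tau\in T\setminus T_J.\tag{4.2}$$

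We now define one instance for each $J$. The variable $x=(D,c)$ ranges over a fixed ball containing all the points $(D_J,-D_Jt_J)$, and $t$ ranges over $T$. The constraints are $g_i:=c_i+d_i^Tt\le0$. The objective is the convex function

$$f_J:=\max\{0,\ \max_{I\ne J}F_I\},$$

where

$$F_I(t,x):=\sup_{\tau\in T_I}\big[\omega-\lambda(\tau)^T(c+D\tau)-a(\tau)^T(\tau-t)\big].$$

The point $(t_J,D_J,-D_Jt_J)$ is feasible, and $f_J=0$ there by (4.2). So the optimal value is 0. If $t\notin T_J$ and all $g_i\le\omega/3$, then the choice $\tau=t$ gives $f_J\ge2\omega/3$. Every $\omega/3$-solution thus has $t\in T_J$.

At a query point, let $I$ be the first index that maximizes $F_I$ among all $N$ indices. Unless $I=J$, the oracle can answer with the value and a fixed subgradient of $\max\{0,F_I\}$. This answer does not depend on $J$.

Run a deterministic method making at most $N'$ calls against these answers. The run singles out at most $N'$ indices through its queries and one through its output. For every other $J$, the method behaves identically on instance $J$ and fails. If $J$ is uniformly random, the probability of success is thus at most $(N'+1)/N$. Averaging gives the same bound for randomized methods. Hence $N'\ge N/2-1$.

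Finally, scale $x$ and the functions by constants independent of $\eta$ to meet the normalization of Section 1. Add dummy variables if $n>k(m+1)$, and take $\eta$ proportional to $\epsilon$. □

To pass the exponent $m/2$ we need admissible values $\beta<1$. We obtain them by iteration. Given *base points* $p_i=(w_i,s_i,a_i)$, $i=1,\dots,R$, and a ratio $\rho\in(0,1)$, define

$$\sigma_i(w,s,a):=(w_i+\rho w,\ \ s_i+\rho s,\ \ a_i+\rho s_i^Tw+\rho^2a).$$

Direct expansion gives

$$M(\sigma_ip,\sigma_jp')=M(p_i,p_j)+\rho(s_j-s_i)^Tw'-\rho s^T(w_j-w_i)+\rho^2M(p,p').\tag{4.3}$$

Put $\mathcal P_0:=\{0\}$ and $\mathcal P_{L+1}:=\bigcup_i\sigma_i\mathcal P_L$. On all these sets,

$$\|w\|\le\frac{\max_i\|w_i\|}{1-\rho},\qquad\|s\|\le\frac{\max_i\|s_i\|}{1-\rho},\tag{4.4}$$

and consequently $a$ is uniformly bounded too. Let $H_L$ be the maximum of $|M|$ on $\mathcal P_L\times\mathcal P_L$. Note that $H_0=0$.

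**LEMMA 4.2.** *Suppose there is $\gamma>0$ such that*

$$\operatorname{sign}(j-i)\,M(\sigma_ip,\sigma_jp')\ge\gamma$$

*for all $i\ne j$, all $L$ and all $p,p'\in\mathcal P_L$. Then $\beta=2\log(1/\rho)/\log R$ is admissible in dimension $\nu$.*

*Proof.* Order the $R^L$ points $\sigma_{i_1}\cdots\sigma_{i_L}(0)$ lexicographically by their index words. By (4.3) with $i=j$, each common initial letter multiplies $M$ by $\rho^2$. Applying the hypothesis at the first differing letter, we find that the left side of (4.1) is at least $\gamma\rho^{2(L-1)}$. For $R^{L-1}<N\le R^L$, keep the first $N$ points and note that $\rho^{2(L-1)}\ge N^{-\beta}$. □

**EXAMPLE 1** ($\nu=1$). Take $R=2800$ and $\rho=1/50$. With $u_i:=i/R-1/2$, set

$$p_i:=\big(-u_i^2,\ \ u_i,\ \ u_i-\tfrac23u_i^3\big).$$

Writing $h=u_j-u_i$, we have

$$M(p_i,p_j)=h-\tfrac13h^2(2u_j+u_i).$$

For $h\ne0$, the number $\operatorname{sign}(h)(2u_j+u_i)$ lies between $2|h|-3/2$ and $3/2$. Since $|h|\le1$, this yields

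$$|h|-\tfrac12h^2\le\operatorname{sign}(h)M(p_i,p_j)\le|h|+\tfrac12h^2-\tfrac23|h|^3\le\tfrac56.\tag{4.5}$$

The margins between consecutive base points thus add up to almost 1, although $|M|\le5/6$. This gap is what allows $R\rho^2>1$.

We have $|s_j-s_i|=|h|$ and $|w_j-w_i|\le|h|$, while (4.4) gives $|w'|+|s|\le1$. So the two middle terms of (4.3) contribute at most $|h|/50$ in absolute value. It follows that

$$H_{L+1}\le\tfrac56+\tfrac1{50}+\tfrac1{2500}H_L,$$

and $H_L\le0.86$ by induction. For $i\ne j$, (4.3) and (4.5) now give

$$\operatorname{sign}(h)M(\sigma_ip,\sigma_jp')\ge|h|\Big(0.98-\frac{|h|}2\Big)-\frac{0.86}{2500}\ge\frac{0.979}{2800}-\frac{0.86}{2500}>0.$$

The second inequality holds because the middle expression is concave in $|h|\in[1/2800,1]$, so it suffices to check the endpoints.

By Lemma 4.2, $\beta=\log2500/\log2800$ is admissible in dimension 1. For this value,

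$$\frac1{1+\beta}=0.50359\ldots>\frac12+\frac1{300}.\tag{4.6}$$

**EXAMPLE 2** (large $\nu$). The base points come from the familiar low-rank approximation of the greater-than matrix (cf. [1]). Let $\ell\ge1$, and number the $R=2^\ell$ leaves of a complete binary tree from left to right. Use one coordinate for each node other than the root.

Let $\hat w_j$ have entry $1/\sqrt\ell$ at the $\ell$ nodes on the path to leaf $j$. Let $\hat s_i$ have entry $\pm1/\sqrt\ell$ at the siblings of the nodes on the path to leaf $i$, with the plus sign at left siblings. All other entries are zero. These are unit vectors, and

$$\hat s_i^T\hat w_j=\operatorname{sign}(i-j)/\ell.$$

By the Johnson–Lindenstrauss lemma [7], any $2R$ unit vectors can be mapped into $O(\theta^{-2}\log 2R)$ dimensions so that all inner products, including squared norms, change by at most $\theta$. With $\theta=1/(4\ell)$ we obtain vectors $w_i,s_i$ of norm at most 2 in dimension at most $C_1\ell^3$, where $C_1$ is absolute. The points $p_i:=(w_i,s_i,0)$ satisfy

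$$\frac1{2\ell}\le\operatorname{sign}(j-i)M(p_i,p_j)\le\frac3{2\ell}\qquad(i\ne j).$$

Take $\rho=1/(100\ell)$. By (4.4), $\|w\|,\|s\|\le3$ on every $\mathcal P_L$. The middle terms of (4.3) therefore contribute at most $24\rho$, and induction gives $H_L\le2$. Hence

$$\operatorname{sign}(j-i)M(\sigma_ip,\sigma_jp')\ge\frac1{2\ell}-24\rho-2\rho^2>0\qquad(i\ne j).$$

By Lemma 4.2, $\beta=2\log_2(100\ell)/\ell$ is admissible in every dimension $\nu\ge C_1\ell^3$.

*Proof of the Main Theorem.* Theorems 3.1 and 3.2 give

$$\alpha(m,k)\le\min\Big\{\frac{m+k-1}2,\ m-\frac m{2m+k+1}\Big\}.$$

This proves the right inequality of (1.1) and the left inequality of (1.2).

Next apply Lemma 4.1, using Example 1 in $\min\{k-1,m\}$ coordinates and $\nu_r=0$, $\beta_r=1$ in the others. By (4.6), this proves the left inequality of (1.1).

Finally, put $\nu:=\lfloor(k-1)/m\rfloor$, so that $\nu\ge k/m-1$. If $\nu\ge C_1$, use Example 2 with $\ell=\lfloor(\nu/C_1)^{1/3}\rfloor$ in every coordinate. Lemma 4.1 gives

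$$\alpha(m,k)\ge\frac m{1+\beta}\ge m-\frac{2m\log_2(100\ell)}{\ell},$$

which implies the right inequality of (1.2). If $\nu<C_1$, then $k/m<C_1+1$, and that inequality holds trivially for $C$ large enough. □

## 5. Conclusions

For bounded Lipschitz data and $\epsilon$-feasible solutions, a convex program with one convex–concave constraint has oracle exponent exactly $m/2$. With $k$ constraints, the excess over $m/2$ is of order $\min\{k-1,m\}$. The algorithm of Section 3.2 attains this order for $k\le m+1$, using a number of convex subproblems that is independent of $n$. A full grid in the concave variables is never optimal for fixed $k$, although its exponent is approached as $k$ grows.

We have not determined $\alpha(m,k)$ exactly for any $k\ge2$. For fixed $m$, the decay of $m-\alpha(m,k)$ is located only between the orders $k^{-1}$ and $k^{-1/3}\log k$. The lower bounds concern the oracle model and make no claim about the running time on explicitly given quadratic data.
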